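# How Fast Can the Penalty Vanish? Exact Consistency Thresholds for Gaussian and Arcsine Kernel Regression on Uniform Draws from a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Orestes (2019) solves non-linear DSGE models by fitting a kernel regression to exact evaluations of an operator at random states. He states that the fit is consistent whenever the penalty $\lambda_n$ tends to zero. We show that this is false and find the exact condition. Take $n$ uniform draws from a box of fixed dimension $d$, a Gaussian kernel of fixed width, and a deterministic sequence $\lambda_n\to0$. The fit is consistent for every square-integrable function if and only if $\log(1/\lambda_n)=O(n^{1/(2d)}\log n)$. It is consistent for every infinitely differentiable function if and only if $\log(1/\lambda_n)=O(n^{1/(2d)}\log^{3/2}n)$. For the arcsine neural network kernel, on a box that excludes the origin, both thresholds are divided by $\log n$. The lower bound behind these results holds for all estimators that are linear in the sampled values. It gives the best order of accuracy on the kernel's own space that such an estimator can have while remaining consistent.

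**Keywords:** Non-linear solution methods; Support Vector Machines; Kernel ridge regression; Consistency; Runge phenomenon.

## 1 Introduction

Value and policy functions are usually computed by iterating an operator $\Gamma$ whose output can be evaluated only one state at a time. The support vector machine (SVM) algorithm of Orestes (2019), which builds on Scheidegger and Bilionis (2019), draws $n$ states at each step and fits a penalized kernel regression to the values found there. Its convergence theory takes $\Gamma$ to be a contraction of $L^2$. The regression must therefore be consistent for an arbitrary square-integrable target.

Section 3.4.2 of that work says that $\lambda_n\to0$ is enough. General consistency theorems also require that $\lambda_n$ not vanish too quickly (Steinwart and Christmann (2008)). But those theorems allow for noise, and here there is none. One might hope that the extra requirement can be dropped, particularly since a smaller penalty gives a more accurate fit on the kernel's own space.

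In this paper we determine how far the requirement can be relaxed when the draws are uniform on a box and the penalties are deterministic. We treat both kernels used by Orestes, with fixed hyperparameters. Given $\lambda_n\to0$, consistency holds exactly when $\log(1/\lambda_n)$ is at most of the following order.

| Kernel | All targets in $L^2$ | All targets in $C^\infty$ |
|---|---|---|
| Gaussian | $n^{1/(2d)}\log n$ | $n^{1/(2d)}(\log n)^{3/2}$ |
| Arcsine, origin outside the box | $n^{1/(2d)}$ | $n^{1/(2d)}(\log n)^{1/2}$ |

The obstruction lies in the corners of the box. A penalty $\lambda$ lets the fit resolve polynomials up to some degree $m$. When $m$ is large, more independent polynomials concentrate in a corner than there are draws in it. We show that the fit then amplifies some perturbations by a factor $\exp(\Theta(m^2/n^{1/d}))$, in a range of penalties that includes all four thresholds. No linear estimator of the same accuracy has a smaller exponent, up to a constant.

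Our work is related to the literature on the Runge phenomenon. For equispaced points on an interval, the factor $\exp(\Theta(m^2/n))$ is due to Coppersmith and Rivlin (1992). Platte, Trefethen and Kuijlaars (2011) deduced that fast convergence and stability are incompatible, and our lower bound uses their idea of a polynomial that the data barely see. Adcock, Platte and Shadrin (2019) treat other deterministic nodes. Xu and Zhang (2024) treat random nodes on an interval, up to logarithmic factors. Platte and Driscoll (2005) exhibit the Runge phenomenon for Gaussian interpolation in one dimension. Our bounds hold for random nodes in every dimension and have no logarithmic gap.

A second literature gives sufficient conditions for stability. Polynomial least squares of degree $m$ on uniform draws is stable when $n/\log n\gtrsim m^{2d}$ (Cohen, Davenport and Leviatan (2013); Chkifa et al. (2015)), which already suggests the exponent $1/(2d)$. The closest kernel results are those of Dommel and Pichler (2024) and Dommel and Lakshmanan (2025). They bound the maximal marginal degrees of freedom of the Gaussian kernel on the cube and show that exponentially decaying penalties can be admissible. Rieger and Zwicknagl (2010) prove sampling inequalities for infinitely smooth functions. Long, Peng and Wu (2024) obtain rates for noiseless kernel regression that are optimal up to logarithms. We know of no earlier condition on the penalty, for these kernels, that is both necessary and sufficient.

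Regarding technique, our upper bound combines the small-ball method (Koltchinskii and Mendelson (2015)) with Legendre estimates from $hp$ approximation (Schwab (1998)). The passage from one function of high degree to local pieces of low degree is in the spirit of Kovrijkine (2001).

Section 2 describes the estimators and Section 3 states the results. Section 4 covers the two kernels. All proofs are in the Appendix.

## 2 The Solution Framework

### 2.1 Overview

After an affine change of variables, the state space is $\mathcal X=[0,1]^d$ with the uniform measure $\mu$. The draws $x_1,\dots,x_n$ are independent with law $\mu$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\mathcal X,\mu)$, and set

$$\|v\|_n^2=\frac1n\sum_{i=1}^n v(x_i)^2,\qquad N=n^{1/d}.$$

The space of polynomials of degree at most $m$ in each coordinate is $\mathcal P_m$. The space $C^\infty=C^\infty(\mathcal X)$ has the topology given by the norms $\|\cdot\|_{C^r}$.

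### 2.2 Support Vector Machine Algorithm

Let $\mathcal G$ be the reproducing kernel Hilbert space of a continuous kernel $K$ on $\mathcal X$. For $\lambda>0$ the fit is

$$\widehat\Pi_{n,\lambda}f=\operatorname*{argmin}_{g\in\mathcal G}\ \|g-f\|_n^2+\lambda\|g\|_{\mathcal G}^2 .$$

For $\lambda=0$ it is the minimizer of least $\mathcal G$-norm. Given a contraction $\Gamma$ of $L^2$ and a guess $f_0$, the algorithm computes

$$f_{s+1}=\widehat\Pi_{n,\lambda_n}\Gamma(f_s),\tag{1}$$

with new independent draws at each step.

We work with scalar functions. A multi-output kernel $K\otimes\mathbf B$, with $\mathbf B$ fixed and positive definite, reduces to this case by diagonalizing $\mathbf B$. The penalty of each component then changes only by a constant factor.

### 2.3 Linear Estimators

A *linear estimator* has the form $Sf=\sum_i f(x_i)u_i$, where the functions $u_i\in L^2$ depend measurably on the draws but not on $f$. The SVM fit is an example. We say that $S$ has *accuracy $\delta$ at confidence $\alpha$* if

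$$\mathbb P\big(\|Sg-g\|\le\delta\|g\|_{\mathcal G}\big)\ge\alpha\quad\text{for each }g\in\mathcal G .$$

## 3 Theoretical Framework

### 3.1 Assumptions

We need one assumption, which says that $\mathcal G$ and the polynomials approximate each other at matching rates.

**Assumption 1. (Analytic kernel of index $b$)** There are $b\ge0$ and an integer $C_0\ge1$ such that, with $\Phi(m)=m(\log em)^b$, the following hold for every integer $m\ge1$.

(i) For each $g\in\mathcal G$ there is $p\in\mathcal P_{C_0m}$ with $\|g-p\|_\infty\le e^{-\Phi(m)}\|g\|_{\mathcal G}$.

(ii) For each $p\in\mathcal P_m$ with $\|p\|_\infty\le1$ there is $g\in\mathcal G$ with $\|g-p\|_\infty\le e^{-m}$ and $\|g\|_{\mathcal G}\le e^{C_0\Phi(m)}$.

Part (ii) makes $\mathcal G$ dense in $L^2$. Note that $\Phi(m)/m$ is nondecreasing and at least $1$. We define the *effective degree* of a penalty by

$$m(\lambda)=\min\{m\ge1:\ e^{-2\Phi(m)}\le\lambda\},\qquad m(0)=\infty .$$

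Throughout, $c$ and $C$ are positive constants that depend only on $d$ and the kernel and may change from line to line. The constant $C(r)$ may also depend on $r$.

### 3.2 General Results

The first result bounds the error by the approximation error times an amplification factor.

**Proposition 1. (Upper bound)** *Under Assumption 1, let $n\ge C$ and $e^{-cN}\le\lambda\le1$. Then for every $f\in L^2$,*

$$\mathbb E\|\widehat\Pi_{n,\lambda}f-f\|^2\le C\exp\!\Big(C\frac{m(\lambda)^2}{N}\Big)\inf_{g\in\mathcal G}\big\{\|f-g\|^2+\lambda\|g\|_{\mathcal G}^2\big\}.$$

The second shows that the exponent has the right order, and that changing the linear estimator does not reduce it.

**Proposition 2. (Lower bound)** *Let Assumption 1 hold.*

*(i) Let $m\le N$ be a positive integer with $a:=m^2/N\ge C$. Let $S$ be a linear estimator with accuracy $e^{-\Phi(m)}$ at confidence $\alpha$. Then there is a non-random $f\in C^\infty$ such that*

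$$\|f\|\le e^{-ca},\qquad \|f\|_{C^r}\le C(r)N^{2r+d}e^{-ca}\ \text{ for all integers } r\ge0,$$

*and*

$$\mathbb P(\|Sf\|\ge1)\ge\alpha-e^{-ca}.$$

*(ii) Let $0\le\lambda\le1$ and $a:=\min\{m(\lambda),N\}^2/N\ge C$. Then the same conclusion holds for $S=\widehat\Pi_{n,\lambda}$, with $\alpha=1$.*

Together they give our main result. Define

$$t_n(L^2)=n^{1/(2d)}(\log n)^{b},\qquad t_n(C^\infty)=n^{1/(2d)}(\log n)^{b+1/2}.$$

**Proposition 3. (Exact thresholds)** *Under Assumption 1, let $\mathcal F$ be $L^2$ or $C^\infty$, and write $t_n=t_n(\mathcal F)$. Let $\lambda_n\ge0$ be deterministic with $\lambda_n\to0$.*

*(i) (Consistency) If $\log(1/\lambda_n)=O(t_n)$, then $\mathbb E\|\widehat\Pi_{n,\lambda_n}f-f\|^2\to0$ for every $f\in\mathcal F$.*

*(ii) (Divergence) Otherwise, for every $f$ in a residual subset of $\mathcal F$, we have $\|\widehat\Pi_{n,\lambda_n}f\|\to\infty$ in probability along a subsequence.*

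*(iii) (Best accuracy) Let $S_n$ be linear estimators with $\|S_nf-f\|\to0$ in probability for every $f\in\mathcal F$. If they have accuracy $\delta_n$ at a fixed confidence $\alpha\in(0,1)$, then $\delta_n\ge e^{-At_n}$ for some $A$ and all large $n$. Conversely, for each $A>0$, the SVM fit with $\lambda_n=e^{-3At_n}$ is consistent on $\mathcal F$ and has accuracy $e^{-At_n}$ at confidence $\alpha$ for large $n$.*

**Remark 1.** Policy functions with kinks are typically Lipschitz. Every Lipschitz function is fitted consistently if $\lambda_n\to0$ and $\log(1/\lambda_n)\le c\,t_n(C^\infty)$. The critical order is thus the same for Lipschitz and for $C^\infty$ targets.

**Remark 2.** Part (i) with $\mathcal F=L^2$ remains true with noisy values, provided that, given the draws, the errors are centered and uncorrelated and have bounded variance.

### 3.3 Applications

We now return to the iteration.

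**Proposition 4.** *Under Assumption 1, let $\lambda_n\ge0$ be deterministic with $\lambda_n\to0$.*

*(i) The iterates (1) satisfy $f_s\to\Gamma^s(f_0)$ in probability as $n\to\infty$, for every contraction $\Gamma$ of $L^2$, every $f_0$ and every $s$, if and only if $\log(1/\lambda_n)=O(t_n(L^2))$. In that case they converge in mean square.*

*(ii) If $\log(1/\lambda_n)$ is not $O(t_n(C^\infty))$, there is a Bellman operator with a $C^\infty$ payoff, contractive in $L^2$, for which the procedure fails even when started at the exact solution. Namely, $\|f_1\|\to\infty$ in probability along a subsequence.*

## 4 Examples

Let $z:\mathbb R^d\to\mathbb R^D$ be a fixed injective affine map, and write $z=z(x)$ and $z'=z(x')$. This map absorbs the position of the box and all length scales. The two kernels of Orestes (2019) are

$$K_{\rm G}(x,x')=e^{-|z-z'|^2},\qquad K_{\rm NN}(x,x')=\sigma^2\arcsin\frac{z\cdot z'}{\sqrt{(1+|z|^2)(1+|z'|^2)}} .$$

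**Proposition 5.** *The kernel $K_{\rm G}$ satisfies Assumption 1 with $b=1$. If $0\notin z(\mathcal X)$, then $K_{\rm NN}$ satisfies it with $b=0$.*

Some restriction on the origin is needed, because $K_{\rm NN}$ produces only odd functions of $z$. Ours holds automatically when the input is augmented by a nonzero constant coordinate.

The zero lower bound model in Orestes (2019) uses $K_{\rm NN}$ with five state variables. On a five-dimensional box excluding the origin, consistency on $L^2$ requires $\log(1/\lambda_n)=O(n^{1/10})$. With $\lambda_n=\exp(-n^{1/9})$, both kernels diverge on a generic $C^\infty$ function.

## 5 Conclusion

Exact evaluations do not remove the need for a lower bound on the penalty. For Gaussian and arcsine kernels on uniform draws from a box, we found the weakest such bound. We also showed that no consistent linear estimator improves the order of the exponent in the resulting accuracy.

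The results are asymptotic, with the kernel and the dimension fixed. They do not cover hyperparameters chosen from the sampled values, as in the numerical work of Orestes, because that choice makes the estimator non-linear. A further step would be to decide whether likelihood-based selection preserves consistency.

## Appendix A – Proofs

We use four classical facts. In them, $Q$ is a box and $q\in\mathcal P_j$ with $j\ge1$.

- **Nikolskii:** $\mu(Q)\sup_Q q^2\le(j+1)^{2d}\int_Qq^2$.
- **Markov:** if the sides of $Q$ are at least $1/2$, then $\|q\|_{C^r(Q)}\le C(r)j^{2r}\sup_Q|q|$.
- **Chebyshev:** if $|q|\le1$ on $[0,1]^d$, then $|q(y)|\le\prod_i(4\max\{1,y_i\})^j$ on $[0,\infty)^d$, and the absolute values of the coefficients of $q$ sum to at most $C^j$.
- **Remez** (Brudnyi and Ganzburg (1973)): if $E\subseteq Q$ has positive measure, then $\sup_Q|q|\le(4d\,\mu(Q)/\mu(E))^{dj}\sup_E|q|$.

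### A.1 Proof of Proposition 1

For an integer $M\ge1$, cut $[0,1]$ at the points $\sin^2(\pi l/2M)$, $0\le l\le M$. The $l$-th interval has length

$$\sin\frac{\pi}{2M}\,\sin\frac{(2l-1)\pi}{2M}\ \ge\ \frac{\min\{l,M+1-l\}}{M^2}.\tag{2}$$

We call the products of these intervals *cells*, and define

$$\|v\|_*^2=\sum_{\text{cells }Q}\mu(Q)\sup_Q v^2 .$$

Suprema are over the interiors of the cells, which almost surely contain all draws. Clearly $\|v\|\le\|v\|_*\le\|v\|_\infty$.

The first lemma shows that a polynomial of degree $m$ behaves on each cell like one of degree about $m/M$.

**Lemma 1.** *There is $C_1=C_1(d)$ with the following property. If $p\in\mathcal P_m$, $m\ge1$, $R\ge m/M$, and $k\ge C_1R$ is an integer, then some function $q$ that lies in $\mathcal P_k$ on each cell satisfies*

$$\|p-q\|_*\le(C_1R/k)^k\|p\|.$$

*Proof.* Let $\Pi_j$ be the orthogonal projection onto the functions that have degree less than $j$ in each coordinate on each cell.

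First take $d=1$. The orthonormal Legendre polynomials $L_i$ of an interval $[u,w]$ satisfy

$$\int_u^w\big((x-u)(w-x)\big)^jL_i^{(j)}L_l^{(j)}\,dx=\delta_{il}\frac{(i+j)!}{(i-j)!}\qquad(i,l\ge j).$$

The factorial ratio lies between $(2j)!$ and $(i(i+1))^j$.

For a cell with $u=\sin^2\theta$ and $w=\sin^2\theta'$, we have

$$w-u=\sin(\theta'-\theta)\sin(\theta'+\theta)\le\frac\pi M\sin\theta'\cos\theta .$$

So for $x$ in the cell,

$$\frac{(x-u)(w-x)}{x(1-x)}\le\frac{(w-u)^2}{w(1-u)}\le\frac{\pi^2}{M^2}.$$

Apply the lower bound on the factorial ratio on each cell, and then the upper bound on $[0,1]$. This gives

$$\|p-\Pi_jp\|^2\le\frac{(\pi/M)^{2j}}{(2j)!}\int_0^1(x(1-x))^j|p^{(j)}|^2\le\frac{(2\pi^2R^2)^j}{(2j)!}\|p\|^2\le\Big(\frac{7R}{j}\Big)^{2j}\|p\|^2 .$$

In dimension $d$, $\Pi_j$ is a product of $d$ commuting projections of this kind. Hence $\|p-\Pi_jp\|\le\sqrt d\,(7R/j)^j\|p\|$. Nikolskii's inequality on each cell yields

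$$\|\Pi_{j+1}p-\Pi_jp\|_*\le(j+1)^d\|p-\Pi_jp\|\le\Big(\frac{C_1R}{2j}\Big)^j\|p\|,\qquad C_1=14\cdot2^d\sqrt d .$$

Take $q=\Pi_kp$ and sum over $j\ge k$. □

The next lemma shows that the draws in a cell detect all polynomials of low degree.

**Lemma 2.** *Let $Q\subseteq\mathcal X$ be a box with $n\mu(Q)\ge Ck^d$, where $k\ge1$. With probability at least $1-Ce^{-cn\mu(Q)}$, for every $q\in\mathcal P_k$ at least $n\mu(Q)/8$ draws lie in $Q$ and satisfy*

$$|q(x_i)|\ge(9d)^{-dk}\sup_Q|q| .$$

*Proof.* By the Remez inequality, the subset of $Q$ where this bound holds has measure at least $\mu(Q)/2$. By Chernoff's bound, the number $\nu$ of draws in $Q$ is at least $n\mu(Q)/2$, except with probability $e^{-n\mu(Q)/8}$. Given $\nu$, these draws are independent and uniform on $Q$.

Each set $\{|q|\ge t\}$ is a union of two sets of the form $\{q'\ge0\}$ with $q'\in\mathcal P_k$. The latter class has VC dimension at most $h=(k+1)^d$. So the sets $\{|q|\ge t\}$ pick out at most $(e\nu/h)^{2h}$ subsets of $\nu$ points.

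By the Vapnik–Chervonenkis inequality (Devroye et al. (1996), Theorem 12.5), the probability that the frequency of some such set differs from its probability by more than $1/4$ is at most $8(e\nu/h)^{2h}e^{-\nu/512}$. For $\nu\ge Ch$ this is at most $8e^{-\nu/1024}$. Outside this event, every set of relative measure at least $1/2$ contains at least $\nu/4$ draws. □

Combining the two lemmas gives the main estimate.

**Lemma 3.** *There is $C_2\ge1$ with the following property. Let $m\ge1$ be an integer and let $\max\{1,C_2m^2/N\}\le R\le m$. Then, with probability at least $1-C\exp(-c(R^2N/m^2)^d)$,*

$$\|v\|^2\le e^{CR}\big(\|v\|_n^2+e^{-2\Phi(m)}\|v\|_{\mathcal G}^2\big)\qquad\text{for all }v\in\mathcal G .$$

*Proof.* Take $M=\lceil m/R\rceil\le2m/R$ and $k=\lceil AR\rceil$, where the constant $A$ is fixed below.

Index each cell by $(l_1,\dots,l_d)$, counting from the nearer end in each coordinate. At most $2^d$ cells share an index. By (2),

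$$n\mu(Q)\ge\tau\prod_il_i,\qquad\text{where }\ \tau=\Big(\frac{R^2N}{4m^2}\Big)^d\ge\Big(\frac{C_2R}4\Big)^d .$$

If $C_2$ is large in terms of $A$, then $\tau\ge1$ and Lemma 2 applies to every cell. Since $\prod_il_i\ge\sum_il_i/d$, its conclusion fails on some cell with probability at most

$$C\Big(\sum_{l\ge1}e^{-c\tau l/d}\Big)^d\le Ce^{-c\tau}.$$

Suppose it holds on all cells. Let $v\in\mathcal G$, and let $q$ lie in $\mathcal P_k$ on each cell. Averaging over the draws supplied by Lemma 2 gives

$$(9d)^{-dk}\sup_Q|q|\le\sup_Q|v-q|+\Big(\frac8{n\mu(Q)}\sum_{x_i\in Q}v(x_i)^2\Big)^{1/2}.$$

Take the $\mu(Q)$-weighted $\ell_2$ norm over the cells, and use $\|v\|\le\|q\|_*+\|v-q\|_*$. We obtain

$$\|v\|\le e^{C_3k}\big(\|v-q\|_*+\|v\|_n\big),$$

where $C_3$ depends only on $d$.

Put $\delta=e^{-\Phi(m)}\|v\|_{\mathcal G}$. Choose $p\in\mathcal P_{C_0m}$ with $\|v-p\|_\infty\le\delta$, and take $q$ from Lemma 1 with $C_0R$ in place of $R$. Then

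$$\|v-q\|_*\le\delta+(C_0C_1/A)^k(\|v\|+\delta).$$

With $A=2C_0C_1e^{C_3}$, the term in $\|v\|$ can be absorbed into the left side. This leaves $\|v\|\le3e^{C_3k}(\delta+\|v\|_n)$, and $k\le(A+1)R$. □

We now prove the proposition. Let $m=m(\lambda)$ and

$$\Lambda_n=\sup_{0\ne v\in\mathcal G}\frac{\|v\|^2}{\|v\|_n^2+\lambda\|v\|_{\mathcal G}^2}.$$

Write the hypothesis as $\lambda\ge e^{-c'N}$, with $c'$ small. It gives $m\le1+c'N/2\le N/(2C_2)$ for large $n$.

By Lemma 3, $\mathbb P(\Lambda_n>e^{CR})\le Ce^{-cR^2N/m^2}$ throughout the stated range of $R$. At $R=m$ this probability is at most $Ce^{-cn}$. Also $\Lambda_n\le C/\lambda$ always, because the kernel is bounded. Integrating the tail gives

$$\mathbb E\Lambda_n\le Ce^{Cm^2/N}+C\int_0^\infty e^{CR-cR^2N/m^2}\,dR+Ce^{c'N-cn}\le Ce^{Cm^2/N}.\tag{3}$$

The same bound holds with $n-1$ draws.

Fix $g\in\mathcal G$ and let $v=\widehat\Pi_{n,\lambda}f-g$. The objective is quadratic, so its value at $g$ exceeds its minimum by exactly $\|v\|_n^2+\lambda\|v\|_{\mathcal G}^2$. Therefore

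$$\|v\|_n^2+\lambda\|v\|_{\mathcal G}^2\le\|f-g\|_n^2+\lambda\|g\|_{\mathcal G}^2.\tag{4}$$

For each $i$, $\Lambda_n$ is at most twice the corresponding constant of the other $n-1$ draws, which is independent of $x_i$. Hence

$$\mathbb E\|v\|^2\le\mathbb E\big[\Lambda_n(\|f-g\|_n^2+\lambda\|g\|_{\mathcal G}^2)\big]\le2\,\mathbb E\Lambda_{n-1}\,\big(\|f-g\|^2+\lambda\|g\|_{\mathcal G}^2\big).$$

The triangle inequality and (3) complete the proof. □

### A.2 Proof of Proposition 2

We first construct a large space of polynomials that concentrate in a corner.

**Lemma 4.** *There is $B=B(d)\ge1$ with the following property. For all integers $J\ge1$ and $L\ge\sqrt{2B}$ there is a space $V\subseteq\mathcal P_{2JL}$ of dimension $(J+1)^d$ such that every $p\in V$ with $\|p\|=1$ satisfies*

$$\|p\|_{L^2(\mathcal X\setminus E)}\le e^{-2J},\qquad\sup_{\mathcal X\setminus E}|p|\le L^de^{-2J},\qquad\text{where }E=[0,B/L^2]^d .$$

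*Proof.* For $x=\sin^2\theta$ let

$$w(x)=\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^{4J}.$$

This is a polynomial in $x$ of degree $2J(L-1)$, and $0\le w(x)\le\max\{1,L^2x\}^{-2J}$. On $[0,L^{-2}]$ we have $L\theta\le\pi/2$, so $w\ge(2/\pi)^{4J}\ge9^{-J}$ there.

Let $V$ consist of the products $p=q\prod_iw(x_i)$ with $q\in\mathcal P_J$. If $\|p\|=1$, Nikolskii's inequality on $[0,L^{-2}]^d$ bounds $|q|$ on that cube by $9^{dJ}(J+1)^dL^d\le18^{dJ}L^d$. Chebyshev's bound in the variables $y_i=L^2x_i$ then gives

$$|p(x)|\le72^{dJ}L^d\prod_i\max\{1,y_i\}^{-J}.$$

Outside $E$, some $y_i$ exceeds $B$. So on $\mathcal X\setminus E$,

$$|p|\le L^d(72^d/B)^J\qquad\text{and}\qquad\int p^2\le d\,2^{d-1}(72^{2d}/B)^J .$$

It suffices to take $B=e^4d\,2^d\,72^{2d}$. □

For part (i), set

$$\eta=\frac1{32e^2B},\qquad k=\Big\lfloor\frac m{3C_0}\Big\rfloor,\qquad J=\Big\lfloor\frac{\eta k^2}N\Big\rfloor,\qquad L=\Big\lfloor\frac k{2J}\Big\rfloor .$$

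Since $a\ge C$, we have $J\ge ca$, and we may assume that $J$ is large. Since $k\le N$, we have $J\le\eta k$ and $L\ge k/(4J)\ge1/(4\eta)$. Thus Lemma 4 applies and gives $V\subseteq\mathcal P_k$.

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi(x)=\prod_i\chi_0(L^2x_i/B)$. Then $\chi=1$ on $E$ and $\chi=0$ outside $2E$.

The next lemma moves $V$ into $\mathcal G$.

**Lemma 5.** *There is a linear map $G:V\to\mathcal G$ such that every $p\in V$ with $\|p\|=1$ satisfies*

$$\|Gp\|\ge\tfrac12,\qquad\|Gp\|_{\mathcal G}\le e^{2C_0\Phi(k)},$$

$$\|(1-\chi)Gp\|\le2e^{-2J},\qquad\|(1-\chi)Gp\|_{C^r}\le C(r)k^{2r+d}e^{-2J}.$$

*Proof.* An orthonormal basis of $V$ has at most $(k+1)^d$ elements, each bounded by $(k+1)^d$. Apply Assumption 1(ii) to each element after normalizing it, and extend linearly. For large $k$ and $\|p\|=1$ this gives

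$$\|Gp-p\|_\infty\le e^{-k/2},\qquad\|Gp\|_{\mathcal G}\le e^{2C_0\Phi(k)} .$$

Since $k\ge4J$, the first three claims follow from Lemma 4.

For $l\ge l_0=4C_0k$ we have $\Phi(l)\ge4C_0\Phi(k)$. So Assumption 1(i) gives $q_l\in\mathcal P_{C_0l}$ with $\|Gp-q_l\|_\infty\le e^{-l/2}$. Apply Markov's inequality to each term of

$$Gp-p=(q_{l_0}-p)+\sum_{l\ge l_0}(q_{l+1}-q_l).$$

This shows that $Gp\in C^\infty$ and $\|Gp-p\|_{C^r}\le C(r)k^{2r}e^{-k/2}$.

The set $\mathcal X\setminus E$ is a union of $d$ boxes with sides at least $1/2$. By Markov's inequality and Lemma 4, the derivatives of $p$ of order $r$ are at most $C(r)k^{2r+d}e^{-2J}$ there. The derivatives of $\chi$ of order $r$ are at most $C(r)k^{2r}$. Leibniz's rule gives the last claim. □

*Proof of part (i).* The expected number of draws in $2E$ is

$$(2BN/L^2)^d\le(32BNJ^2/k^2)^d\le e^{-2d}J^d .$$

By Chernoff's bound, with probability at least $1-e^{-J}$ fewer than $J^d$ draws fall in $2E$. Since $\dim V>J^d$, on this event there is a unit $p\in V$ such that $Gp$ vanishes at all of them. Then $\chi Gp$ vanishes at every draw, so $S(\chi Gp)=0$.

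Define random linear maps from $V$ to $L^2$ by

$$T_1\xi=SG\xi-G\xi,\qquad T_2\xi=S\big((1-\chi)G\xi\big).$$

For the $p$ just found, $T_2p-T_1p=Gp$. So one of the two maps has operator norm at least $1/4$.

This $p$ depends on the draws, so we replace it by a fixed direction. Let $\xi$ be uniform on the unit sphere of $V$ and independent of the draws. For any fixed $T\ne0$, projecting $\xi$ on a top singular vector of $T$ shows that

$$\mathbb P(\|T\xi\|\le t\|T\|)\le t\sqrt{\dim V}.$$

Taking $t=4e^{-J}$, we get

$$\mathbb P\big(\max\{\|T_1\xi\|,\|T_2\xi\|\}>e^{-J}\big)\ge1-e^{-J}-4(J+1)^{d/2}e^{-J}\ge1-e^{-J/2}.$$

By Fubini's theorem, some non-random unit $\xi$ satisfies the same bound.

For this $\xi$, apply the accuracy of $S$ to $G\xi$. Since $\Phi(m)\ge3C_0\Phi(k)$, with probability at least $\alpha$ we have

$$\|T_1\xi\|\le e^{-\Phi(m)+2C_0\Phi(k)}\le e^{-k}\le e^{-J}.$$

Hence $\|T_2\xi\|>e^{-J}$ with probability at least $\alpha-e^{-J/2}$. By Lemma 5, the function $f=e^J(1-\chi)G\xi$ has all the stated properties. □

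*Proof of part (ii).* For a small constant $c'$, let

$$m=\big\lfloor\min\{(m(\lambda)-1)/2,\ c'N\}\big\rfloor .$$

Then $m^2/N\ge ca$ and $\lambda\le e^{-2\Phi(2m)}$.

For $g\in\mathcal G$, the error $v=\widehat\Pi_{n,\lambda}g-g$ satisfies $\|v\|_n^2\le\lambda\|g\|_{\mathcal G}^2$ and $\|v\|_{\mathcal G}\le\|g\|_{\mathcal G}$. For $\lambda>0$ this follows from (4). For $\lambda=0$ it holds because the fit interpolates $g$ and is an orthogonal projection in $\mathcal G$.

Apply Lemma 3 with degree $2m$ and $R=4C_2m^2/N$. Since $\Phi(2m)\ge\Phi(m)+m$, with probability at least $1-Ce^{-cm^2/N}$ we have

$$\|v\|^2\le2e^{CR-2m}e^{-2\Phi(m)}\|g\|_{\mathcal G}^2 .$$

If $c'$ is small, then $CR\le m$. So the fit has accuracy $e^{-\Phi(m)}$ at confidence $1-Ce^{-cm^2/N}$. Part (i) applies, and adjusting the constants gives the claim. □

### A.3 Proof of Proposition 3

Write $m_n=m(\lambda_n)$. By the definition of $\Phi$, the condition $\log(1/\lambda_n)=O(t_n)$ is equivalent to

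$$m_n^2/N=O(1)\ \text{ if }\mathcal F=L^2,\qquad m_n^2/N=O(\log n)\ \text{ if }\mathcal F=C^\infty.\tag{5}$$

*Proof of part (i).* Since $t_n=o(N)$, Proposition 1 applies for large $n$. For $\mathcal F=L^2$, the amplification factor is bounded, and the infimum tends to zero because $\mathcal G$ is dense.

Now let $f\in C^r$ and $k=\lfloor(m_n-1)/(2C_0)\rfloor$, so that $\lambda_n\le e^{-4C_0\Phi(k)}$. Jackson's theorem gives $p\in\mathcal P_k$ with $\|f-p\|_\infty=O(k^{-r})$. Approximating $p$ by Assumption 1(ii) shows that the infimum is $O(k^{-2r}+e^{-2k})$. Therefore

$$\mathbb E\|\widehat\Pi_{n,\lambda_n}f-f\|^2=O\big(m_n^{-2r}e^{Cm_n^2/N}\big).\tag{6}$$

Suppose $m_n^2/N\le A\log n$. If $m_n^2\le N$, the exponential is bounded. Otherwise $n<m_n^{2d}$, and the exponential is at most $m_n^{2dCA}$. As $m_n\to\infty$, the right side of (6) tends to zero whenever $r>dCA$. This covers every $f\in C^\infty$. □

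Jackson's bound with $r=1$ also holds for Lipschitz functions. Under the condition of Remark 1 we may take $A<1/(dC)$, which proves that remark.

For the other two parts we need a uniform boundedness argument.

**Lemma 6.** *Let $S_n$ be linear estimators. Suppose that, along a subsequence, $h_n\to0$ in $\mathcal F$ and $\liminf\mathbb P(\|S_nh_n\|\ge1)\ge\alpha$. Then the set*

$$\bigcap_{j\ge1}U_j,\qquad U_j=\big\{f\in\mathcal F:\ \mathbb P(\|S_nf\|>j)>\alpha-1/j\ \text{ for some }n\ge j\big\},$$

*is residual in $\mathcal F$.*

*Proof.* For fixed $n$, the map $f\mapsto S_nf$ is continuous in probability. So $U_j$ is open.

To see that it is dense, fix $f$ and consider the functions $f+3ijh_n$ for $i=1,\dots,3j$. When $\|S_nh_n\|\ge1$, at most one of their images under $S_n$ has norm at most $j$. So for some $i$, the image has norm greater than $j$ with probability at least $\mathbb P(\|S_nh_n\|\ge1)-1/(3j)$. For large $n$ in the subsequence, this function lies in $U_j$ and is arbitrarily close to $f$. □

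Both choices of $\mathcal F$ are completely metrizable, so residual sets are nonempty by Baire's theorem.

*Proof of part (ii).* Let $a_n=\min\{m_n,N\}^2/N$. If (5) fails, then along a subsequence $a_n\to\infty$ when $\mathcal F=L^2$, and $a_n/\log n\to\infty$ when $\mathcal F=C^\infty$. In either case the functions from Proposition 2(ii) tend to zero in $\mathcal F$. Apply Lemma 6 with $\alpha=1$. □

*Proof of part (iii).* Suppose $\log(1/\delta_n)/t_n\to\infty$ along a subsequence. Let $m$ be the largest integer with $m\le N$ and $e^{-\Phi(m)}\ge\delta_n$. Along that subsequence, $m^2/N\to\infty$ when $\mathcal F=L^2$, and $m^2/(N\log n)\to\infty$ when $\mathcal F=C^\infty$. Proposition 2(i) and Lemma 6 then give $f\in\mathcal F$ for which $\|S_nf\|$ is not bounded in probability. This contradicts consistency.

For the converse, consistency follows from part (i). By Proposition 1 and (5),

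$$\mathbb E\|\widehat\Pi_{n,\lambda_n}g-g\|^2\le n^{O(1)}e^{-3At_n}\|g\|_{\mathcal G}^2 .$$

So the error exceeds $e^{-At_n}\|g\|_{\mathcal G}$ with probability at most $n^{O(1)}e^{-At_n}$, which tends to zero. □

*Proof of Remark 2.* Write the fit as $\sum_iy_iu_i$, where $y_i$ are the observed values. Noise adds at most a constant times $\mathbb E\sum_i\|u_i\|^2$ to the mean squared error.

The first-order condition gives $\|u_i\|_n^2+\lambda_n\|u_i\|_{\mathcal G}^2=u_i(x_i)/n$. Hence

$$\sum_i\|u_i\|^2\le\frac{\Lambda_n}n\sum_iu_i(x_i)=\frac{\Lambda_n}n\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda_n},$$

where $\sigma_j$ are the singular values of the evaluation map from $\mathcal G$ to $(\mathbb R^n,\|\cdot\|_n)$.

By Assumption 1(i), $\sigma_j\le e^{-\Phi(l)}$ whenever $j>(C_0l+1)^d$. So the last sum is at most

$$Cm_n^d+C\sum_{l\ge m_n}l^{d-1}e^{-2(l-m_n)}\le Cm_n^d .$$

By (3) and (5), the added error is $O(n^{-1/2})$. □

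### A.4 Proof of Proposition 4

Suppose $\log(1/\lambda_n)=O(t_n(L^2))$. Taking $g=0$ in Proposition 1 gives $\mathbb E\|\widehat\Pi_{n,\lambda_n}h\|^2\le A\|h\|^2$ for some $A$, all $h$ and all large $n$. The draws at each step are independent of the current iterate, and $\Gamma$ is a contraction. Therefore

$$\mathbb E\|f_{s+1}-\Gamma^{s+1}f_0\|^2\le2A\,\mathbb E\|f_s-\Gamma^sf_0\|^2+2\,\mathbb E\|(\widehat\Pi_{n,\lambda_n}-I)\Gamma^{s+1}f_0\|^2 .$$

Induction on $s$ and Proposition 3(i) give convergence in mean square.

For the negative statements, take $f$ from Proposition 3(ii), in $L^2$ or in $C^\infty$ as appropriate. Fix $\beta\in(0,1)$ and define

$$\Gamma(g)=u+\beta\int g\,d\mu,\qquad u=f-\beta\int f\,d\mu .$$

This is the Bellman operator of a problem with one action, payoff $u$, and independent uniform states. It is a $\beta$-contraction of $L^2$ with fixed point $f$. From $f_0=f$ the first iterate is $\widehat\Pi_{n,\lambda_n}f$, which diverges as claimed. □

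### A.5 Proof of Proposition 5

Suppose $K(x,x')=\sum_\gamma w_\gamma e_\gamma(x)e_\gamma(x')$ with positive weights. Then $\mathcal G$ consists of the sums $g=\sum_\gamma c_\gamma e_\gamma$ with $\sum_\gamma c_\gamma^2/w_\gamma<\infty$, and $\|g\|_{\mathcal G}^2$ is the least such value (Steinwart and Christmann (2008), Theorem 4.21).

By the *coefficient sum* of a polynomial we mean the sum of the absolute values of its coefficients. The map $z$ has an affine left inverse. So by Chebyshev's bound, any $p\in\mathcal P_m$ with $\|p\|_\infty\le1$ is a polynomial in $z$ of total degree at most $dm$ and coefficient sum at most $C^m$.

**Gaussian kernel.** Here $\gamma$ runs over all multi-indices, with $e_\gamma=e^{-z\cdot z}z^\gamma$ and $w_\gamma=2^{|\gamma|}/\gamma!$.

By the Cauchy–Schwarz inequality, each $g\in\mathcal G$ extends to an entire function with $|g(x)|\le e^{C(1+|x|^2)}\|g\|_{\mathcal G}$ on $\mathbb C^d$. Cauchy's estimate at radius $\sqrt j$ bounds its homogeneous Taylor term of degree $j$ by $e^{Cj}j^{-j/2}\|g\|_{\mathcal G}$ on $\mathcal X$. Summing over $j>C_0m$, with $C_0$ large, gives Assumption 1(i) with $b=1$.

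For (ii), take

$$g=e^{-|z|^2}\,p\sum_{j\le l}\frac{|z|^{2j}}{j!},\qquad l=\lceil Cm\rceil .$$

Then $\|g-p\|_\infty\le\sup_{\mathcal X}|z|^{2l+2}/(l+1)!\le e^{-m}$. The polynomial multiplying $e^{-|z|^2}$ has degree $O(m)$ and coefficient sum $e^{O(m)}$. Since $1/w_\gamma\le|\gamma|!$, we get $\|g\|_{\mathcal G}\le e^{Cm\log em}$.

**Arcsine kernel.** Let $\varphi=z/\sqrt{1+z\cdot z}$. We have $\arcsin t=\sum_{j\text{ odd}}a_jt^j$ with $j^{-2}\le a_j\le1$. So we may take, for odd $|\gamma|$,

$$e_\gamma=\varphi^\gamma,\qquad w_\gamma=\sigma^2a_{|\gamma|}\frac{|\gamma|!}{\gamma!}\ge\frac{\sigma^2}{|\gamma|^{2}} .$$

The map $\varphi$ is holomorphic on a complex neighborhood of $\mathcal X$ on which $\sum_i|\varphi_i|^2$ stays below a constant less than $1$. By the Cauchy–Schwarz inequality, each $g\in\mathcal G$ is holomorphic there and bounded by $C\|g\|_{\mathcal G}$. Truncating its tensor Chebyshev series at degree $j$ leaves an error of at most $Ce^{-cj}\|g\|_{\mathcal G}$. This gives (i) with $b=0$.

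For (ii), note that $z(\mathcal X)$ is compact and convex and excludes the origin. So there is a unit vector $\omega$ such that $t=\omega\cdot\varphi$ is bounded below by a positive constant on $\mathcal X$. On $\mathcal X$ we have

$$z^\gamma=\varphi^\gamma(1-|\varphi|^2)^{-|\gamma|/2},\qquad 1=t\,\big(1-(1-t^2)\big)^{-1/2}.$$

Rewrite each monomial of $p$ by the first identity, and multiply it by the second when $|\gamma|$ is even. Every term is then odd in $\varphi$.

Both $|\varphi|^2$ and $1-t^2$ lie in $[0,\rho]$ for some $\rho<1$. Fix $\rho'\in(\rho,1)$. For $0\le\nu\le dm$, the binomial series of $(1-y)^{-\nu}$ has nonnegative coefficients. Hence its $j$-th coefficient is at most $\rho'^{-j}(1-\rho')^{-dm}$, and its tail after degree $l$ is at most $(\rho/\rho')^l(1-\rho')^{-dm}$ on $[0,\rho]$.

Truncate all these series at $l=\lceil Cm\rceil$, with $C$ large. The result is an odd polynomial $g$ in $\varphi$ with $\|g-p\|_\infty\le e^{-m}$. It has degree $O(m)$ and coefficient sum $e^{O(m)}$. The lower bound on $w_\gamma$ gives $\|g\|_{\mathcal G}\le e^{Cm}$. □
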